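# No Free Lunch in Higher-order Representation Learning: A Time–Memory Trade-off for Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Node labeling and higher-order message passing are two standard ways to make graph neural networks (GNNs) represent node tuples. Xu and Zou [21] prove that labels cannot replace order. They interpret this as a no-free-lunch principle, since order $j$ costs $N^j$ memory on $N$-node graphs while labels cost only time. Their theorem and its later refinements, however, compare members of fixed model families. We prove the principle for every equivariant network whose wiring depends only on $N$, allowing arbitrary multiset functions, unlimited precision and recomputation. With $O(N^j)$ memory, the power of order $j$ is attainable in polynomial time. With $cN^j$ memory, for a small constant $c$, it requires time $2^{\Omega(N/\log^4N)}$, close to the cost of trying all node orderings. We also determine the exchange rate: over a wide range of parameters, matching $L$ layers of order $j$ in memory $S$ takes time $(N^j/S)^{\Theta(L)}$, up to a fixed polynomial factor.

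## 1 Introduction

Message passing on nodes is too weak for many tasks on links and larger tuples. *Node labeling* addresses this by marking a few nodes and running the network once for each marking. *Higher-order GNNs* instead keep a representation for every tuple. The first approach reuses its memory from run to run, while the second stores a large tensor.

Xu and Zou [21] compare the two through the models $i$-$j$-$\mathrm{NL_{MP}}$, which label $i$ nodes and pass messages between $j$-tuples. Their Theorem 5 states that exchanging a label for one more order strictly increases expressive power. Related hierarchies appear in [18, 22]. The closest later work is by Raßmann, Schindling and Schweitzer [19], who allow labels to be placed in the middle of a computation. They classify the resulting logics, show that no fixed number of labels replaces one order, and give space upper bounds. Schindling [20] describes these logics by homomorphism counts. None of these results excludes a different architecture with the power of order $j$ and less memory.

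Lower bounds that hold across architectures come from *symmetric circuits* [2, 8]. Recent work treats symmetric formulas and branching programs [10] and circuit depth [7]. Curticapean et al. [6] prove polynomial time lower bounds for Weisfeiler–Leman equivalence on Turing machines. We study a different resource, the number of values held at one moment when values may be erased and recomputed.

We make three contributions. First, we show that $\Theta(N^j)$ memory is a threshold at which the time needed to match order $j$ jumps from polynomial to nearly exponential. The separation of [21] is a special case. Second, we prove a trade-off for models with $L$ layers, and show that evaluation in blocks meets it up to a constant in the exponent. Third, we derive both lower bounds from a lifting theorem that turns the query complexity of a parity system into a time–memory trade-off.

## 2 Preliminary

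### 2.1 Basic concepts

**Notations.** Graphs are simple and undirected, have node set $[N]=\{1,\dots,N\}$, and carry node features. Multisets are written $\{\!\{\cdot\}\!\}$, and logarithms have base two. The tuple $\mathbf u_{m/v}$ is $\mathbf u$ with its $m$-th entry replaced by $v$. The integers $i\ge0$ and $j\ge1$ are fixed, and constants may depend on them.

**Node labeling and higher-order GNNs.** An order-$j$ GNN first represents each $j$-tuple by its features, equalities and adjacencies. For $j\ge2$, a layer computes
$$h^{l+1}_{\mathbf u}=\phi\big(h^l_{\mathbf u},\{\!\{(h^l_{\mathbf u_{1/v}},\dots,h^l_{\mathbf u_{j/v}}):v\in[N]\}\!\}\big).$$
For $j=1$, the multiset ranges over the neighbors only. The model $i$-$j$-$\mathrm{NL_{MP}}$ of [21] represents an $(i+j)$-tuple by appending indicators of its first $i$ nodes to the features and returning the order-$j$ representation of its last $j$ nodes. We take $\phi$ injective. If no number of layers is specified, we use $2N^j$, after which no new distinctions arise between two $N$-node graphs.

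### 2.2 Equivariant networks and their cost

The following is a version of the symmetric circuits of [2, 8].

**Definition 1.** (Equivariant networks.) A network on $N$ nodes is a finite acyclic system of *gates* and labeled *wires* $(g',\lambda,g)$, where $g'$ is called a *child* of $g$.

- For each $(u,v)\in[N]^2$, a childless *input gate* reports the features of $u$ and $v$ and whether they are equal or adjacent.
- Every other gate $g$ has an arbitrary function $f_g$. Its value on a graph $G$ is
$$g[G]=f_g\big(\{\!\{(\lambda,g'[G]):(g',\lambda,g)\text{ is a wire}\}\!\}\big).$$
- For some $k\ge0$ there are distinct *output gates* $o_{\mathbf u}$, $\mathbf u\in[N]^k$.

The network is *equivariant* if $\mathrm{Sym}(N)$ acts on its gates, preserves the labeled wires and the functions, and permutes the input and output gates according to their indices. It *separates* $G$ and $H$ if its multisets of output values on them differ.

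**Definition 2.** (Schedules.) A schedule starts with empty memory. Each step does one of the following:

- opens a cell for a gate;
- feeds a wire $(g',\lambda,g)$ from a finished cell of $g'$ into a cell of $g$;
- erases a cell.

A cell, and its gate, is *finished* at the step when all incoming wires have been fed into it. For a childless gate this happens on opening. Every output must be finished at some step. The *time* is the number of steps, and the *memory* is the largest number of cells present at once.

A cell may hold an arbitrarily large value. A gate may be recomputed any number of times, storing the input is free, and the schedule need not be symmetric.

**Problem setup.** The model $i$-$j$-$\mathrm{NL_{MP}}$ is an equivariant network, with one gate for each representation and each message. Processing one labeling and one layer at a time takes polynomial time and $O(N^j)$ memory.

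Since labels can be ignored, a pair separated by $0$-$j$-$\mathrm{NL_{MP}}$ is separated by $i$-$j$-$\mathrm{NL_{MP}}$ with the same number of layers. It is therefore separated by every network whose outputs determine the representations of that model. We say that such a network *matches* the model, and we ask what matching costs. Appendices A–C contain the proofs.

## 3 Memory separates order from labeling

### 3.1 The memory threshold

**Theorem 3.** (No free lunch.) *For every $j\ge1$ there is $c>0$ such that, for all sufficiently large $N$, there are $N$-node graphs $G,H$ with the following properties.*

- *The model $0$-$j$-$\mathrm{NL_{MP}}$ separates $G$ and $H$.*
- *For every equivariant network that separates them, every schedule with memory at most $cN^j$ takes time at least $2^{cN/\log^4N}$.*

The memory bound is optimal up to the constant $c$. The time bound is optimal up to a polylogarithmic factor in the exponent. Indeed, relational pooling [17] collects the featured adjacency matrices under all $N!$ node orderings. It separates all non-isomorphic graphs with three cells in time $2^{O(N\log N)}$.

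Applying Theorem 3 to one particular competitor recovers the strictness in [21, Theorem 5].

**Corollary 4.** *Let $i,p\ge0$ and $1\le q<j$. Some graphs are separated by $i$-$j$-$\mathrm{NL_{MP}}$ but not by $p$-$q$-$\mathrm{NL_{MP}}$. If $p+q=i+j$, some pair of tuples is distinguished by the first model but not by the second.*

Theorem 3 applies equally to ensembles, to labeled models nested inside one another, and to networks of very high order whose tensors are never stored in full.

### 3.2 The exchange rate between time and memory

For a model with $L$ layers, the price of saving memory is exponential in $L$.

**Theorem 5.** *For every $j\ge1$ there is $c>0$ with the following property. Let $L,B,N$ be integers with*
$$1/c\le L\le B\le cN,\qquad L\le N\,2^{-\sqrt{\log N}/c}.$$
*There are $N$-node graphs separated by the $L$-layer $0$-$j$-$\mathrm{NL_{MP}}$ such that every equivariant network separating them needs time at least $(N/B)^{cL}$ when its memory is at most $cB^j$.*

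**Proposition 6.** *For $L\ge1$ and $1\le B\le N$, the $L$-layer $i$-$j$-$\mathrm{NL_{MP}}$ has a schedule with memory $O(LB^j)$ and time $O\big(N^{i+j+1}(3jN/B)^L\big)$.*

**Corollary 7.** *Let $L$ be sufficiently large and $L^{j+1}\le S\le N^j/L$. Let $T$ be the least time in which an equivariant network with memory $S$ matches the $L$-layer $i$-$j$-$\mathrm{NL_{MP}}$. Then*
$$(N^j/S)^{\Omega(L)}\le T\le N^{i+j+1}(N^j/S)^{O(L)}.$$

## 4 Why is recomputation so expensive?

### 4.1 Parity systems that hide their contradiction

A *triangular system* over $\mathbb F_2$ has linearly ordered variables. For each variable $v$, an equation $E_v$ expresses $v$ as a possibly empty sum of later variables. One more equation $E_*$ sets the first variable to $1$, so the system is unsatisfiable.

Its *height* is the largest number of variables in a sequence that starts at the first variable and always passes from $v$ to a summand of $E_v$. Its *weight* is $\sum_E2^{|\mathrm{var}(E)|}$.

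Every partial assignment is *$0$-resistant*. A partial assignment $\alpha$ is *$(r+1)$-resistant* if, for every equation $E$, it has an $r$-resistant extension to $\mathrm{dom}(\alpha)\cup\mathrm{var}(E)$ that satisfies $E$. By induction, resistance is preserved under restricting $\alpha$ and decreasing $r$. The system *resists $\rho$ requests* if the empty assignment is $\rho$-resistant.

**Proposition 8.** *For every sufficiently large $\rho$, there are triangular systems of each of the following kinds that resist $\rho$ requests:*

1. *height at most $200\rho$ and weight $\rho\,2^{O(\sqrt{\log\rho})}$;*
2. *weight $O(\rho\log^4\rho)$.*

Parity systems are used for depth lower bounds in [4, 14]. Our construction combines expansion at every scale, an idea of Erdős, Graham and Szemerédi [11], with a closure argument of the kind used in [1, 14].

### 4.2 From requests to time and memory

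Given a triangular system $\Phi$, replace each variable $v$ by $v^1,\dots,v^j$. Replace each equation $E:\sum_{v\in\mathrm{var}(E)}v=c_E$ by the $j$ *rail equations*
$$E^m:\quad\sum_{v\in\mathrm{var}(E)}v^m+z_E^{m-1}+z_E^m=c_E\cdot\mathbf 1_{m=1},\qquad m\in[j].$$
Here $z_E^0=z_E^j=0$, and the other $z_E^m$ are new variables. The sum of these equations is $E$ applied to the parities $\sum_mv^m$.

The graph $H_\Phi$ has a node $(F,a)$ with feature $F$ for each rail equation $F$ and each satisfying assignment $a$ of its variables. Two nodes are adjacent if their equations are distinct, share a variable, and their assignments agree on all shared variables. The graph $G_\Phi$ is defined in the same way with all $c_E=0$.

The two graphs have equally many nodes, at most $2j$ times the weight of $\Phi$. We pad both to $N$ nodes with isolated nodes of a new feature. The encoding follows [5], and the rails follow the grids of [12].

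**Proposition 9.** *If $\Phi$ has height $\eta$ and $L\ge j\eta$, then the $L$-layer $0$-$j$-$\mathrm{NL_{MP}}$ separates $G_\Phi$ and $H_\Phi$.*

**Theorem 10.** (Lifting.) *Suppose $\Phi$ resists $\rho$ requests and $B$ is an integer with $\max(\rho,j)\le B\le N/(20j)$. If an equivariant network with one output separates $G_\Phi$ and $H_\Phi$, then each of its schedules with memory at most $B^j/(2\cdot j!)$ takes time at least*
$$\lfloor N/(10B)\rfloor^{\rho/(2j+1)-2}.$$

The proof follows a difference between the two graphs from the output down to an input. Each gate on the way is indexed by some nodes. When fewer than $j$ indices are recent, they miss a rail, so the answers given for them can be revised unnoticed. When at least $j$ are recent, the gate has too many symmetric copies to store, so we can pass to a much shorter part of the schedule.

Recursive subdivision of time is a standard method for trade-offs [3, 16]. To handle gates that introduce many indices at once, we also use density restoration from query-to-communication lifting [13].

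## 5 Conclusion

The gap between node labeling and higher-order message passing is an instance of a memory threshold for equivariant networks. Below the threshold, matching order $j$ costs nearly as much as brute force. Our bounds concern deterministic networks whose wiring depends only on $N$. They do not cover algorithms that break symmetry, or sparse implementations wired according to the input graph. The optimal power of the logarithm in Theorem 3 remains open.

## A Proof of the results in Section 3

This appendix uses the statements of Section 4, which are proved independently in Appendices B and C.

### A.1 Proof of Theorems 3 and 5

Given a separating network, add a gate that collects the multiset of outputs and make it the only output. A schedule with memory $S$ and time $T$ becomes one with memory at most $S+1$ and time at most $2T+1$. So Theorem 10 applies to all networks, up to this change.

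For Theorem 3, take the system of Proposition 8(2) with $\rho=\Theta(N/\log^4N)$, small enough for the graphs to fit on $N$ nodes. Proposition 9 gives the first property. Theorem 10 with $B=\lfloor N/(20j)\rfloor$ gives the second, because $\lfloor N/(10B)\rfloor\ge2$.

For Theorem 5, take the system of Proposition 8(1) with $\rho=\lfloor L/(200j)\rfloor$. For small $c$, the hypotheses ensure that $\rho$ is large, that the graphs fit on $N$ nodes, and that $B$ is admissible in Theorem 10. By Proposition 9, $L$ layers separate the graphs. Theorem 10 gives
$$2T+1\ge\lfloor N/(10B)\rfloor^{\rho/(2j+1)-2}.$$
Both $L$ and $N/B$ are at least $1/c$, so $T\ge(N/B)^{cL}$ when $c$ is small enough. □

### A.2 Proof of Corollary 4

The model $p$-$q$-$\mathrm{NL_{MP}}$ runs in polynomial time with memory $O(N^q)=o(N^j)$. For large $N$, it therefore fails to separate the graphs of Theorem 3, while $i$-$j$-$\mathrm{NL_{MP}}$ separates them. Some bijection between the $(p+q)$-tuples of the two graphs thus preserves the $p$-$q$ representations. If $p+q=i+j$, this bijection cannot preserve all $i$-$j$ representations. □

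### A.3 Proof of Proposition 6

Fix the labeled nodes and partition $[N]$ into $q=\lceil N/B\rceil$ blocks of size at most $B$. A *tile* is a product of $j$ blocks.

To evaluate a tile at layer $l+1$, open its cells, recursively evaluate the same tile at layer $l$, and feed those values. Then go through the blocks. For each block, recursively evaluate the $j$ tiles at layer $l$ obtained by substituting it for one factor. Compute and feed the corresponding messages one at a time. For $j=1$, each message also reads an input gate to test adjacency. Erase all values after use.

Each level of recursion holds $O(B^j)$ cells. The time per tile satisfies
$$\tau_{l+1}\le(jq+1)\tau_l+O(B^jN),\qquad\tau_0=O(B^j).$$
There are $N^iq^j$ tiles to evaluate at layer $L$, and $jq+1\le3jN/B$. □

### A.4 Proof of Corollary 7

For the lower bound, apply Theorem 5 with $B=\lceil(S/c)^{1/j}\rceil$. Its hypotheses hold for large $L$, because $S\ge L^{j+1}$, $S/N^j\le1/L$ and $L\le N^{j/(j+2)}$.

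For the upper bound, apply Proposition 6 with $B=\Theta((S/L)^{1/j})$, small enough for the memory to be at most $S$. Since $N^j/S\ge L$, both choices give $\log(N/B)=\Theta(\log(N^j/S))$. □

## B Proof of Propositions 8 and 9

### B.1 Proof of Proposition 8

**Construction.** Put $\ell=2\lceil\log\rho\rceil$. Let $d=\lceil\sqrt\ell\rceil$ in case 1 and $d=\ell$ in case 2. Set
$$\varepsilon=2^{-8-\lceil32\ell/d\rceil},\qquad D=\ell d+1,\qquad s_0=D/\varepsilon,\qquad n=64\rho s_0.$$
The *scales* are the numbers $s_0,2s_0,4s_0,\dots$ not exceeding $n$. For large $\rho$, we have $n\le2^\ell$ and there are at most $\ell$ scales.

For $0\le u<n$ and each scale $s$, choose independently a uniform $d$-element subset $M_s(u)$ of the *window* $W_s(u)=\{u+s+1,\dots,u+2s\}$. Consider the equations
$$x_0=1,\qquad x_u=\sum_s\sum_{w\in M_s(u)}x_w\quad(u<n),\qquad x_u=0\quad(n\le u<3n).\tag{1}$$

We split each long equation. Divide its summands into chunks $C_1,C_2,\dots$, which are the sets $M_s(u)$ in increasing order of scale in case 1, and singletons in case 2. With $y_{u,1}=x_u$, replace the equation by
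$$y_{u,t}=\sum_{w\in C_t}x_w+y_{u,t+1},$$
omitting the final term for the last chunk. Ordering the new variables directly after $x_u$ makes the system triangular.

In case 1, the weight is $O(n\ell2^d)=\rho\,2^{O(\sqrt{\log\rho})}$. Passing from $x_u$ to a variable of $C_t$ takes $t$ steps and increases the index by more than $2^{t-1}s_0\ge ts_0$. The height is therefore at most $3n/s_0+1\le200\rho$. In case 2, $\varepsilon$ is constant and the weight is $O(nD)=O(\rho\log^4\rho)$.

**Few collisions.** For $A\subseteq\{0,\dots,n-1\}$, let $V(A)$ consist of $A$ and all elements of the sets $M_s(u)$ with $u\in A$. Thus $|V(A)|\le D|A|$. A window is *light* for $A$ if at most an $\varepsilon$ fraction of it lies in $V(A)$. An index $u<n$ outside $A$ *collides* with $A$ if, for some $s$, the window $W_s(u)$ is light for $A$ and $|M_s(u)\cap V(A)|\ge d/8$.

We can fix the random sets so that the following holds.

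> (∗) In every sequence of $m\ge1$ distinct indices below $n$, fewer than $m/3$ collide with the set of their predecessors.

To see this, expose the sets in the order of a fixed sequence. Given the past, each index collides with probability at most $p=\ell2^d\varepsilon^{d/8}\le\ell2^{-4\ell}$. The probability that (∗) fails is at most $\sum_{m\ge1}n^m2^mp^{m/3}$, which is less than $1$ for large $\ell$.

**Answering requests.** We maintain a set $A$ with which no outside index collides, and values for all $x_w$ that satisfy the long equations in (1) for $u\in A$. Initially $A$ is empty, $x_0=1$, and all other values are zero. A value is never changed once its index lies in $V(A)$.

Suppose a piece of the long equation for $u\notin A$ is requested. Add $u$, and then add colliding indices one at a time until none remains. Call the result $A'$. Applying (∗) to the order of insertion over all requests shows that, during the first $\rho$ requests,
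$$|A'|\le2\rho,\qquad|V(A')|\le2\rho D=\varepsilon n/32.\tag{2}$$
The largest scale exceeds $n/2$, so its windows are light. For each $v\in A'\setminus A$, let $s(v)$ be the least scale whose window at $v$ is light for $A'$.

We claim that every nonempty $Q\subseteq A'\setminus A$ contains some $v$ with a *pivot*, meaning an element of $M_{s(v)}(v)$ outside $V(A\cup(Q\setminus\{v\}))$.

Suppose not. No $v\in Q$ collides with $A$, so more than $7d/8$ elements of $M_{s(v)}(v)$ lie in $V(Q\setminus\{v\})$. Order $Q$ at random. The number of elements of $M_{s(v)}(v)$ covered by the predecessors of $v$ is at most $d$ and has expectation at least $7d/16$. It is therefore at least $d/8$ with probability at least $5/14>1/3$. The window is light for every subset of $A'$, so some order of $Q$ violates (∗). This proves the claim.

Repeatedly remove an index with a pivot from $A'\setminus A$, and process the indices in the reverse order. If the long equation of the current index is violated, flip its pivot. This repairs it without changing any earlier equation or any value on $V(A)$. Now replace $A$ by $A'$.

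We answer every request with the current values, computing the $y_{u,t}$ as partial sums. Answers to pieces of long equations never change, and $x_0$ is never flipped. It remains to show that no $x_w$ with $w\ge n$ is ever flipped.

Let $f$ be the largest index that has ever had value one. A violated equation at $v$ contains a variable of value one, so $v\le f$ at that moment. Its pivot lies in the real interval $I_v=[v,v+2s(v)]$. By induction, the intervals $I_v$ with $v\in A$ cover $(0,f]$.

Those with $s(v)=s_0$ have total length at most $4\rho s_0=n/16$. Each other $I_v$ contains a window of scale $s(v)/2$ that is not light, and hence more than $\varepsilon|I_v|/4$ points of $V(A)$. Take a minimal subfamily of these intervals with the same union. It covers each point at most twice, so by (2) its total length is at most $8|V(A)|/\varepsilon\le n/4$. Thus $f<n$, and the system resists $\rho$ requests. □

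### B.2 Proof of Proposition 9

Suppose tuples $\mathbf u$ of $G_\Phi$ and $\mathbf w$ of $H_\Phi$ have the same representation at layer $l+1$. For every neighbor $z$ of $u_m$, there is a neighbor $z'$ of $w_m$ such that $\mathbf u_{m/z}$ and $\mathbf w_{m/z'}$ agree at layer $l$. For $j=1$ this is immediate. For $j\ge2$, choose $z'$ with the same message as $z$. Any component of that message other than the $m$-th records the adjacency.

Write $\mathbf 0_E=((E^1,0),\dots,(E^j,0))$. Its consecutive entries are adjacent. A tuple of $H_\Phi$ with the same representation therefore consists of assignments to $E^1,\dots,E^j$ that agree on the variables $z_E^m$. Its parities $\sum_mv^m$ satisfy $E$.

If the graphs are not separated, some tuple of $H_\Phi$ agrees with $\mathbf 0_{E_*}$ at layer $L$. It gives parity one to the first variable $v$. Change $\mathbf 0_{E_*}$ to $\mathbf 0_{E_v}$ one entry at a time, and follow these changes in $H_\Phi$. Each change is along an edge, so it preserves the value of the relevant $v^m$. After using $j$ layers, we have parities that satisfy $E_v$ and give $v$ the value one. Some summand of $E_v$ then has parity one, and we repeat with that variable. After $\eta$ repetitions we have a sequence of $\eta+1$ variables, contradicting the definition of height. □

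## C Proof of Theorem 10

Write $G=G_\Phi$ and $H=H_\Phi$. Fix a network and a schedule as in the theorem, with memory $S$ and time $T\ge2$. Put
$$K=\lfloor N/(10B)\rfloor\ge2,\qquad C=2j+1,\qquad\Lambda=\lceil\log_KT\rceil.$$
If $T\ge\binom NB$, then $T\ge(N/B)^B\ge K^\rho$ and we are done. So assume $T<\binom NB$.

Delete the gates with no path to the output. Each remaining gate is finished at some step and each remaining wire is fed, so there are at most $T$ gates and at most $T$ wires. Pad the schedule with idle steps to length $K^\Lambda$.

We use the bijective game [15] with unlimited pebbles. A *placement* of a set $P$ of pebbles is an injection $P\to[N]$. A position consists of a placement $a$ in $G$ and a placement $b$ in $H$. To add a pebble, Duplicator names a bijection extending $b\circ a^{-1}$, and Spoiler puts the pebble on an unoccupied node and its image. Spoiler may also remove pebbles, whose names are never reused. Duplicator loses if $b\circ a^{-1}$ is not a partial isomorphism.

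For bookkeeping, a new pebble receives a *stamp* one larger than the largest stamp present, or $1$ if there is none. A *refresh* erases the stamps of fewer than $j$ pebbles and stamps them again, in a chosen order, by the same rule. It moves no pebble.

### C.1 Duplicator survives while stamps are small

**Lemma 11.** *Duplicator has a strategy that does not lose as long as all stamps are at most $\rho$.*

*Proof.* A pebble on a node with feature $E^m$ *occupies* $E$ and lies *on rail $m$*. Pebbles on padding nodes occupy nothing. Duplicator keeps an assignment $\beta$ to the variables of all rail equations of occupied equations, satisfying all of these rail equations. Each pebble on $(F,a)$ in $G$ lies on $(F,a+\beta|_{\mathrm{var}(F)})$ in $H$, and padding nodes are matched identically. Such a position is a partial isomorphism.

Let $\bar\beta(v)=\sum_m\beta(v^m)$. She also maintains the following invariant. For each $0\le r\le\rho$, the restriction of $\bar\beta$ to the variables of the equations occupied by pebbles of stamp at most $r$ is $(\rho-r)$-resistant. Removing pebbles and restricting $\beta$ preserves this.

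Suppose a pebble is to be added and the largest stamp is $r<\rho$, with $r=0$ if there is none. For each unoccupied $E$ separately, she takes a $(\rho-r-1)$-resistant extension of $\bar\beta$ satisfying $E$. She lifts it to the rails by choosing values of the required parity for the new variables, and then choosing $z_E^1,\dots,z_E^{j-1}$ to satisfy the first $j-1$ rails. The last rail holds because the parities satisfy $E$. For occupied $E$ she uses $\beta$ itself. Translation by these assignments, one feature class at a time, is her bijection. She keeps the extension for the equation that Spoiler chooses.

Now suppose a set $R$ is refreshed. Since $|R|<j$, some rail $m$ carries no pebble of $R$. She restricts $\bar\beta$ to the equations occupied by the other pebbles. Using resistance, she extends it again over the equations occupied by $R$, in the new order. Call the result $\alpha$.

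She flips $\beta(v^m)$ for every $v$ with $\alpha(v)\ne\bar\beta(v)$. Both $\alpha$ and $\bar\beta$ satisfy every occupied equation, so each contains an even number of such variables, and all its rail equations remain true. Pebbles outside $R$ occupy equations with no such variable, and pebbles in $R$ are off rail $m$. So the modified $\beta$ describes the same position. Its parities are $\alpha$, which restores the invariant. □

### C.2 The network gives a strategy for Spoiler

This part adapts the support method of [2, 8]. We use the following case of [9, Theorem 5.2B].

> Let $N\ge20$ and $1\le B\le N/4$. For every subgroup $\Gamma\le\mathrm{Sym}(N)$ of index less than $\binom NB$, there is a $\Gamma$-invariant set $\Delta\subseteq[N]$ with $|\Delta|<B$ and $\mathrm{Alt}([N]\setminus\Delta)\le\Gamma$.

The set $\Delta$ is unique, since its complement is the unique orbit of size greater than $N/2$. Applied to the stabilizer of a gate or wire, this defines its *support*, and $\mathrm{supp}(\pi g)=\pi(\mathrm{supp}\,g)$. The support of a wire contains those of both its gates. The support of the input gate $(u,v)$ contains $u$ and $v$.

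Given a gate $g$ and a bijection $e:P\to\mathrm{supp}\,g$, define $g(x)=\pi g$ for each placement $x$ of $P$, where $\pi$ is any even permutation with $\pi e=x$. This does not depend on the choice of $\pi$. We call the map $x\mapsto g(x)$ a *gate family* on $P$. It satisfies $\mathrm{supp}\,g(x)=x(P)$ and commutes with even permutations. If $x$ is defined on more pebbles, we restrict it implicitly.

A *descent* is a sequence of gate families $g_t$ on sets $P_t$ such that:

- $P_0=\emptyset$, and a pebble that has left never returns;
- $|P_t\cup P_{t+1}|\le B$;
- $g_{t+1}(x)$ is a child of $g_t(x)$ for every placement $x$ of $P_t\cup P_{t+1}$.

No gate occurs at two stages of a descent. Indeed, the length of the longest path ending at a gate is constant on each family and strictly decreases with $t$.

**Lemma 12.** *Against any strategy of Duplicator, Spoiler can win by playing along a descent. At each stage he first announces $(P_{t+1},g_{t+1})$, then adds the pebbles of $P_{t+1}\setminus P_t$ in any prescribed order, and then removes those of $P_t\setminus P_{t+1}$.*

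*Proof.* Spoiler maintains $g_t(a)[G]\ne g_t(b)[H]$ for the current position $(a,b)$. He starts at the output, whose support is empty. If $g=g_t(a)$ is an input gate, he has won.

Otherwise choose an even $\pi$ with $\pi a=b$. The gates $g$ and $\pi g$ have the same function. Hence there is an orbit $O$ of wires into $g$ under $\mathrm{Alt}([N]\setminus\mathrm{supp}\,g)$ such that the multiset of child values of $O$ on $G$ differs from that of $\pi O$ on $H$.

Choose a child $g'$ belonging to $O$. Let $P_{t+1}$ consist of the pebbles already on $\mathrm{supp}\,g'$ and a new pebble for each other node of that support. Let $g_{t+1}$ be the resulting family.

The alternating group above is transitive on the extensions $a'$ of $a$ to $P_t\cup P_{t+1}$. Thus $g_{t+1}(a')$ runs through the children of $O$, each equally often. The same holds, with the same multiplicity, for the extensions $b'$ of $b$ and the children of $\pi O$.

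For the prescribed order, Duplicator's successive bijections define a bijection $a'\mapsto b'$ between these two sets of extensions. The multisets of values differ, so some corresponding pair has $g_{t+1}(a')[G]\ne g_{t+1}(b')[H]$. Spoiler plays this $a'$. The network is finite and acyclic, so he eventually reaches an input gate. □

### C.3 The schedule keeps stamps small

**Lemma 13.** *Along any descent, one can order the new pebbles at each stage, and refresh after the removals, so that all stamps stay below $C(\Lambda+1)$. These choices depend only on the schedule and the families announced so far.*

*Proof.* A *frame* created at stage $s$ consists of an interval $J$ of steps, a *fixed set* $Z\subseteq P_s$ with $|P_s\setminus Z|\ge j$, and a nonempty set $X$ of placements of $P_s$, subject to three conditions:

- all members of $X$ agree on $Z$;
- $g_s(x)$ is finished at a step in $J$ for every $x\in X$;
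- for uniform $x\in X$, every $I\subseteq P_s\setminus Z$ and every $y$, we have $\Pr[x|_I=y]\le B^{-|I|}$.

The frame is *alive* at stage $t$ if $|P_{t'}\setminus Z|\ge j$ for all $s\le t'\le t$. Its *walk* starts with a uniform $x_s\in X$. To get $x_{t+1}$, extend $x_t$ uniformly to a placement of $P_t\cup P_{t+1}$ and restrict to $P_{t+1}$.

**Step 1: The walk stays in its interval.** We show that a frame alive at stage $t$ satisfies
$$\Pr[g_t(x_t)\text{ is finished in }J]\ge1/2.\tag{3}$$
Fix a gate $g$ and a stage $t'\in[s,t]$, and let $f=|P_{t'}\setminus Z|$. Given the past, a new pebble lands on any specified node with probability at most $1/(N-B)\le1/B$. So each placement of $P_{t'}\setminus Z$ has probability at most $B^{-f}$. At most $f!$ of these placements give the support of $g$. Since $j\le f\le B$,
$$\Pr[g_{t'}(x_{t'})=g]\le f!\,B^{-f}\le j!\,B^{-j}\le\frac1{2S}.\tag{4}$$

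At most $S$ gates have cells just before $J$, and each can occur at only one stage. With probability at least $1/2$, the walk avoids them all. If a gate is finished in $J$, and neither it nor a given child has a cell just before $J$, then that child is also finished in $J$. Induction along the walk proves (3).

By (4), the set $X$ yields at least two distinct gates. Each step finishes at most one gate, so every frame has $|J|\ge2$.

**Step 2: The stack.** We maintain frames numbered $1,\dots,h$. Frame $b$ has fixed set $Z_b$ and an interval of length $K^{\Lambda-b}$. In particular, $h\le\Lambda-1$. Let $O_b$ be the set $P_s$ at its creation stage $s$.

We also keep a permanent frame $0$, created at stage $0$, with $Z_0=O_0=\emptyset$ and the whole schedule as its interval. It is exempt from the size condition and counts as always alive. It satisfies (3) because every gate is finished at some step.

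With the convention $Z_{h+1}=O_h$, the invariants at stage $t$ are:

1. All frames are alive, $|P_t\setminus Z_{h+1}|<j$, and $Z_b\cap P_t\subseteq Z_{b+1}\subseteq O_b$ for $0\le b\le h$.
2. For $1\le b\le h+1$, the stamps in $P_t\cap Z_b$ are at most $Cb$. They are at most $Cb-j$ if $P_t$ meets $O_{b-1}\setminus Z_b$.
3. All stamps are at most $C(h+1)+j$.

They hold initially with $h=0$. When the next family is announced, put $Y=P_{t+1}\setminus O_h$. There are two cases.

**Step 3: The case $|Y|<j$.** Add the new pebbles in any order and carry out the removals. The stamps used are at most $C(h+1)+2j$.

Let $h'\le h$ be the largest index of a frame that is still alive. By invariant 1, all lower frames are alive too. The set $R=P_{t+1}\setminus Z_{h'+1}$ has fewer than $j$ elements. Refresh it, taking the members of $O_{h'}$ first.

By invariant 2, all stamps are now at most $C(h'+1)+j$. Those in $P_{t+1}\cap O_{h'}$ are at most $C(h'+1)$: if $R$ contains any member of $O_{h'}$, the stronger bound in invariant 2 leaves room for them. No pebble of $Z_b$ with $b\le h'$ was refreshed, and $P_{t+1}\setminus O_{h'}\subseteq R$. Discarding the frames above $h'$ and resetting $Z_{h'+1}=O_{h'}$ therefore restores all three invariants.

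**Step 4: The case $|Y|\ge j$.** All frames stay alive by invariant 1. We will create further frames and use them to order the new pebbles.

Apply (3) to frame $h$ at stage $t+1$. Fix a starting placement $x_s$ for which the conditional probability is at least $1/2$, and let $U=[N]\setminus x_s(P_t\cap O_h)$. The walk places the pebbles of $(P_t\cup P_{t+1})\setminus O_h$ injectively in $U$.

Fewer than $j$ of these pebbles belong to $P_t$. Each was placed uniformly among at least $N-B$ nodes. Given their positions, the remaining pebbles are placed uniformly. The probability of any outcome is thus at most
$$\left(\frac N{N-B}\right)^j\le2$$
times its probability under a uniform injection into $U$.

Keep the positions of $P_{t+1}\cap O_h$ fixed according to $x_s$. It follows that, for at least a quarter of the injections $Y\to U$, the corresponding gate of the family $g_{t+1}$ is finished in the interval $J$ of frame $h$. Let $X$ be the set of these placements. Put $Z=P_{t+1}\cap O_h$, and perform rounds $e=1,2,\dots$ as follows.

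- Split $J$ into $K$ equal intervals. Choose one in which the gates of at least $|X|/K$ placements are finished. Replace $J$ by this interval and $X$ by those placements.
- Choose an inclusion-maximal $I\subseteq Y\setminus Z$, possibly empty, for which some $y$ satisfies $\Pr_{x\in X}[x|_I=y]\ge B^{-|I|}$. Restrict $X$ to $x|_I=y$ and add $I$ to $Z$.
- If $|Y\setminus Z|<j$, stop. Otherwise record $(J,Z,X)$ as frame $h+e$, created at stage $t+1$.

The maximality of $I$ gives the probability condition in the definition of a frame. Each interval to be split belongs to a frame, so its length is a power of $K$ greater than one. The process is therefore well defined and terminates.

Let $n_e=|Y\cap Z|$ after round $e$. Consider the density of $X$ among the injections $Y\to U$ that take the prescribed values on $Y\cap Z$. It starts at $1/4$ or more, and each split divides it by at most $K$. Since $|U|-|Y|\ge N-B$, fixing $I$ multiplies it by at least
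$$\left(\frac{N-B}B\right)^{|I|}\ge(5K)^{|I|}.$$
A density is at most one, so $(5K)^{n_e}\le4K^e$. Hence
$$n_e\le e-1.\tag{5}$$

Let $r$ be the last round. By (5), $n_1=0$, so $r\ge2$. Also $|Y|\le r+j-2$. Add the new pebbles in the order in which they entered $Z$, with the remaining ones last, and carry out the removals. No refresh is made.

The new top frame has index $h+r-1$, and by convention $Z_{h+r}=P_{t+1}$. Invariant 1 holds by construction, and invariant 2 persists for $b\le h$. For the other indices, we check three cases.

- The set $Z_{h+1}=P_{t+1}\cap O_h$ has stamps at most $C(h+1)$, and $P_{t+1}$ does not meet $O_h\setminus Z_{h+1}$.
- For $2\le e<r$, invariant 3 and (5) bound the stamps in $Z_{h+e}$ by $C(h+1)+j+e-1\le C(h+e)-j$.
- All stamps are at most $C(h+1)+j+|Y|\le C(h+r)$.

This restores invariants 2 and 3.

In both cases, every stamp used is at most $C(h+1)+2j$ for some attained stack height $h\le\Lambda-1$. This is less than $C(\Lambda+1)$. □

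### C.4 Completing the proof

Suppose $C(\Lambda+1)\le\rho$. Let Spoiler play by Lemma 12, with the orders and refreshes of Lemma 13. All stamps stay below $\rho$, so Duplicator does not lose by Lemma 11. This contradicts Lemma 12. Hence $\Lambda>\rho/C-1$, and
$$T>K^{\Lambda-1}>\lfloor N/(10B)\rfloor^{\rho/(2j+1)-2}.\qquad\square$$
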